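# Confidence regions for ordinal embedding: unknown noise, oracle efficiency and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal embedding places $n$ items in $\mathbb R^d$ using noisy answers to $m$ questions of the form "is $i$ closer to $j$ than to $k$?". We construct confidence regions for the individual points, in every fixed dimension $d\ge2$, without a parametric noise model. The probability of an answer may be any unknown $\beta$-smooth function of the three positions that favours the correct answer with a linear margin. When $n\ll m\ll n^{1+2\beta/(d+1)}$, a polynomial-time estimator is asymptotically normal at each item and yields ellipsoids with asymptotically exact coverage. Their volume matches, constant included, the best achievable by an oracle that knows the noise and all other points. Both ends of this range are sharp. Past the upper end the oracle rate is unattainable, and a second regime begins in which the minimax error is $m^{-\beta/(2\beta+d+1)}$.

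## 1 Introduction

### 1.1 Ordinal embedding from noisy triplets

People compare similarities more reliably than they score them. Triplet questions are therefore a standard source of data in representation learning, crowdsourcing and psychophysics.

Let $x_1,\dots,x_n\in\mathbb R^d$ be unknown positions. For a triple of points $\zeta=(z_1,z_2,z_3)$, put
$$g(\zeta)=|z_1-z_3|^2-|z_1-z_2|^2 .$$
We call $\zeta$ a *tie* if $g(\zeta)=0$. The correct answer to the query $(i,j,k)$ is the sign of $g(x_i,x_j,x_k)$. The reported answer $Y\in\{\pm1\}$ has mean $\eta(x_i,x_j,x_k)$, for some *response function* $\eta$. When $\eta$ is unknown, the positions can be recovered at best up to a *similarity* $z\mapsto sOz+w$, with $s>0$ and $O$ orthogonal.

### 1.2 Review: estimation with a known link

The usual approach postulates $\eta$ and maximizes the likelihood. Stochastic triplet embedding [vdMW12] takes $\eta=\tanh(g/2)$. The crowd kernel [TLB+11] takes $\eta=g/(2\mu+|z_1-z_2|^2+|z_1-z_3|^2)$ with $\mu>0$.

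If $\eta$ is a known function of $g$, then on the order of $dn\log n$ random triplets suffice to recover the distances on average [JJN16]. Such guarantees do not give the distribution of the error at a particular item.

### 1.3 Uncertainty quantification without a noise model

Lohaus, Hennig and von Luxburg [LHvL19] proposed bootstrap and Bayesian uncertainty estimates and assessed them by simulation. Confidence intervals for ordinal embedding are listed as an open issue in [HWvL20]. There are two obstacles.

First, each item appears in only about $3m/n$ triplets, a number that may grow arbitrarily slowly. The items with which it is compared are just as uncertain as it is.

Second, the response function is rarely known. Some regions of the space are harder to judge than others, and the difficulty of a question may depend on the shape of the triangle. Suppose we assume only that the majority answer is right. Locating one item then resembles binary choice under a median restriction, where the parametric rate is unattainable [Cha86, Hor93].

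### 1.4 Main contributions and insights

1. *A distributional theory for each item.* Once $m/n\to\infty$, and as long as $m\ll n^{1+2\beta/(d+1)}$, our estimator has the same first-order error as an efficient oracle that knows $\eta$ and the other $n-1$ points.
2. *Optimal data-driven confidence regions.* The resulting ellipsoids have asymptotically exact coverage and the smallest possible volume.
3. *A sharp threshold.* When $m\gg n^{1+2\beta/(d+1)}$, every valid interval is longer than the oracle's by an unbounded factor, even if the true noise happens to be logistic.

Pooling across items is what overcomes the second obstacle. The position of an item relative to its neighbours can be estimated from all its answers, because they share almost the same noise. The position of the neighbourhood must be read from near-ties. These are rare, but all items in the neighbourhood contribute them.

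Section 2 states the model, Section 3 the results, and Section 4 the related work. Section 5 describes the estimator and proves its guarantees from four lemmas. The appendices contain the initialization and the remaining proofs.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm and $B(z,t)$ for a closed ball. For $I\in[n]^3$, let $x_I=(x_{I_1},x_{I_2},x_{I_3})$, and let $I^{-a}$ be the pair left after deleting position $a$. The triple $[z;y,y']_a$ has $z$ in position $a$ and $y,y'$ in the other two positions, in order. The gradient in position $a$ is $\nabla_a$.

The Hölder norm $\|F\|_{C^\beta}$ controls the derivatives of order less than $\beta$, together with the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorm of the highest one. Distances between similarities refer to their coefficients. We set
$$N=\frac mn,\qquad h_0=\Big(\frac{\log n}{n}\Big)^{1/d},\qquad h_\star=m^{-1/(2\beta+d+1)},\qquad \tau=N^{-1/2}+h_\star^\beta .$$
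Constants $c,C>0$ depend only on the fixed parameters $d,\beta,\kappa$, and on the confidence level where one appears. Limits are taken as $n\to\infty$ along arbitrary sequences of models and items, so all statements are uniform.

## 2 Models and assumptions

Fix $d\ge2$, $\beta>1$ and $\kappa\ge2$. These three numbers are all that the estimator knows about the model.

**Assumption 1 (Random sampling).** The pairs $(I_t,Y_t)$, $1\le t\le m$, are independent. Each $I_t$ is uniform on $[n]^3$, and $Y_t\in\{\pm1\}$ satisfies $\mathbb E[Y_t\mid I_t]=\eta(x_{I_t})$.

**Assumption 2 (Configuration).** The points lie in a compact convex set $\mathcal X$ with $B(0,1/\kappa)\subset\mathcal X\subset B(0,\kappa)$, and
$$\kappa^{-1}nt^d\le\#\{i:|x_i-z|\le t\}\le\kappa nt^d\qquad\text{for all }z\in\mathcal X,\ \kappa h_0\le t\le1 .$$

**Assumption 3 (Noise).** Let $\mathcal X^+$ be the open $1/\kappa$-neighbourhood of $\mathcal X$. On $(\mathcal X^+)^3$, the function $\eta$ is antisymmetric in its last two arguments, and
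$$\|\eta\|_{C^\beta}\le\kappa,\qquad|\eta|\le1-1/\kappa,\qquad\eta\ge g/\kappa\ \text{ wherever }g\ge0 .$$

The points are deterministic. An i.i.d. sample from a density bounded above and below on a convex body satisfies Assumption 2 with high probability, after centring and for suitable $\kappa$. Assumption 3 covers both models of Section 1.2, and it allows their noise level to vary smoothly with all three positions.

We call $(x,\eta)$ *$\kappa$-regular* if Assumptions 2 and 3 hold. The class $\mathcal P(\beta,\kappa)$ consists of the $\kappa$-regular models normalized by $\sum_ix_i=0$ and $n^{-1}\sum_i|x_i|^2=1$.

We seek confidence regions for two targets:

- the position $x_i$, after a global alignment;
- the distance ratio $\theta_{ijk}=|x_i-x_j|/|x_i-x_k|$, which needs no alignment.

For the second target we use the subclass $\mathcal P_{ijk}(\beta,\kappa)$ in which $x_i,x_j,x_k$ are pairwise at least $1/\kappa$ apart.

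## 3 Main results

Algorithm 1, described in Section 5.2, runs in time polynomial in $m$. It returns points $\hat x_i$ and matrices $\hat J_i$. Let $S$ be the Procrustes alignment, that is, the similarity minimizing $\sum_i|S\hat x_i-x_i|^2$.

### 3.1 Distributional guarantees for embedded points

An oracle that knows everything except $x_i$ has Fisher information $N(J_i+O(1/n))$, where
$$J_i=\frac1{n^2}\sum_{a=1}^3\sum_{j,k}\frac{\nabla_a\eta\,\nabla_a\eta^\top}{1-\eta^2}\big([x_i;x_j,x_k]_a\big).$$
The first-order error of an efficient oracle estimator is
$$Z_i=\frac1NJ_i^{-1}\sum_{t=1}^m\sum_{a=1}^3\mathbf 1\{I_{t,a}=i\}\,\frac{\nabla_a\eta(x_{I_t})}{1-\eta(x_{I_t})^2}\,\big(Y_t-\eta(x_{I_t})\big).\tag{1}$$

**Theorem 1 (Distribution of each point).** *Let the model belong to $\mathcal P(\beta,\kappa)$, and suppose that*
$$m/n\to\infty\qquad\text{and}\qquad m=o\big(n^{1+2\beta/(d+1)}\big).\tag{2}$$
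*Then, for every item $i$,*
$$S\hat x_i-x_i=Z_i+o_P(N^{-1/2}).$$
*For any fixed number of distinct items, the vectors $(NJ_i)^{1/2}(S\hat x_i-x_i)$ converge jointly to independent $\mathcal N(0,I_d)$ vectors.*

The first condition in (2) cannot be weakened. If $m/n$ is bounded, a given item appears in no query with probability bounded away from zero. The second condition reads $m=o(n^{7/3})$ when $d=\beta=2$. It holds for all $m\le n^3$ when $\beta>d+1$.

### 3.2 Confidence regions

**Construction.** Let $\chi^2_{d,1-\alpha}$ and $z_{1-\alpha/2}$ denote chi-squared and normal quantiles. Define
$$\mathcal C_i=\big\{z:\ N(z-\hat x_i)^\top\hat J_i(z-\hat x_i)\le\chi^2_{d,1-\alpha}\big\}.$$
Let $\hat\theta_{ijk}$ be the distance ratio computed from $\hat x$, and put
$$\hat\sigma^2=\frac1N\sum_{l\in\{i,j,k\}}\Big(\frac{\partial\hat\theta_{ijk}}{\partial\hat x_l}\Big)^{\!\top}\hat J_l^{-1}\,\frac{\partial\hat\theta_{ijk}}{\partial\hat x_l}.$$
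Let $V_i$ be the volume of the oracle ellipsoid $\{z:Nz^\top J_iz\le\chi^2_{d,1-\alpha}\}$.

**Theorem 2 (Validity).** *Under the conditions of Theorem 1, for every fixed $\alpha\in(0,1)$,*
$$\mathbb P\{x_i\in S\mathcal C_i\}\to1-\alpha,\qquad\operatorname{vol}(S\mathcal C_i)=(1+o_P(1))V_i .$$
*On $\mathcal P_{ijk}(\beta,\kappa)$, the interval $\hat\theta_{ijk}\pm z_{1-\alpha/2}\hat\sigma$ covers $\theta_{ijk}$ with probability tending to $1-\alpha$, and its length is $O_P(N^{-1/2})$.*

**Lower bounds.** Knowing the noise and the other points does not allow a smaller region. Write $\mathbb P_y$ for the law of the data when $x_i$ is replaced by $y$.

**Theorem 3 (Oracle lower bound).** *Let the model belong to $\mathcal P(\beta,\kappa)$, let $N\to\infty$, and let $N^{-1/2}\ll r_n\ll1$. Let $\mathcal C$ be a confidence set, which may use $\eta$ and all $x_j$ with $j\neq i$, such that*
$$\inf_{|y-x_i|\le r_n}\mathbb P_y\{y\in\mathcal C\}\ge1-\alpha-o(1).$$
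*Then $\sup_{|y-x_i|\le r_n}\mathbb E_y\operatorname{vol}(\mathcal C)\ge(1-o(1))V_i$.*

In particular, for fixed $\epsilon>0$, no such set has volume at most $(1-\epsilon)V_i$ with probability tending to one uniformly in $y$. To see this, replace it by the empty set whenever it is larger.

The upper limit in (2) is also intrinsic.

**Theorem 4 (The cost of unknown noise).** *Let $\alpha<1/2$, $N\to\infty$ and $\bar h=\max\{h_\star,h_0\}$. Let $(x,\eta)\in\mathcal P_{ijk}(\beta,\kappa)$ satisfy $B(x_i,1/\kappa)\subset\mathcal X$ and $\eta=\lambda g$ with $\|\lambda\|_{C^\beta}\le\kappa$. There is a constant $\kappa_1$ such that the following holds for large $n$. Any interval that covers $\theta_{ijk}$ with probability at least $1-\alpha$ throughout $\mathcal P_{ijk}(\beta,\kappa_1)$ has expected length, under $(x,\eta)$, at least*
$$c\,\big[N^{-1/2}+(m\bar h^{d+1})^{-1/2}\big].$$

If $m\gg n^{1+2\beta/(d+1)}$, then $n\bar h^{d+1}\to0$, so this length is of larger order than $N^{-1/2}$. Both models of Section 1.2 have the form $\lambda g$ with $\lambda$ smooth.

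### 3.3 Back to estimation: the minimax rate

The same estimator remains rate-optimal past the threshold, throughout the range
$$m/n\to\infty\qquad\text{and}\qquad m=o\big((n/\log n)^{1+(2\beta+1)/d}\big).\tag{3}$$
The second condition says that $h_\star/h_0\to\infty$, and it is implied by (2).

**Theorem 5 (Minimax rate).** *Assume (3), and let $\kappa$ be a sufficiently large constant. On $\mathcal P_{ijk}(\beta,\kappa)$,*
$$|\hat\theta_{ijk}-\theta_{ijk}|=O_P(\tau),\qquad\tau=\sqrt{n/m}+m^{-\beta/(2\beta+d+1)} .$$
*For large $n$, every estimator of $\theta_{ijk}$ errs by at least $c\tau$, with probability at least $1/4$, under some model in this class.*

## 4 Prior art

For noiseless comparisons, uniqueness and convergence rates were studied in [KvL14, AC17, EJ19, ACBK23]. We use a uniqueness theorem from this line of work in our initialization. For noisy triplets with a known link, [JJN16, GCY19] give aggregate error bounds. The closest work on uncertainty is the empirical study [LHvL19]. Difference scaling [MY03] treats one-dimensional scales under a specified noise model. We know of no earlier coverage guarantee for ordinal embedding with a growing number of items, even with a known link.

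Coordinatewise inference with an oracle variance is available for matrix completion [CFMY19] and the Bradley–Terry–Luce model [GSZ23]; see also [HG26] for generalized latent factor models. In those models the mean response is a specified function of the parameters. Here it is an unknown function of $3d$ variables.

Binary choice under a median restriction goes back to Manski [Man85]. Chamberlain [Cha86] showed that its semiparametric information is zero, and Horowitz [Hor92, Hor93] found the optimal rates under smoothness. Estimating from observations near the decision boundary, and proving lower bounds by altering the noise there, are ideas from that literature.

We also use one-step estimation with sample splitting [Bic82] and local polynomial weights [Sto80]. The initialization combines a weak-regularity argument [FK99] with cut-norm approximation [AN06], a tool applied to sparse graphs in [GV16]. The new ingredients are the inversion formula on ties (Lemma 1) and its combination with a score contrast between an item and its neighbours.

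## 5 Analysis

### 5.1 A more general theorem

**Theorem 6.** *Assume (3). On $\mathcal P(\beta,\kappa)$, every item satisfies*
$$S\hat x_i-x_i=Z_i+o_P(N^{-1/2})+O_P(h_\star^\beta),\qquad A^{-\top}\hat J_iA^{-1}=J_i+o_P(1),$$
*where $A$ is the linear part of $S$.*

Applying a similarity to the points, and its inverse to the arguments of $\eta$, leaves the law of the data unchanged. We call the result a *frame*. There are constants $c_0>0$ and $\kappa'\geq\kappa$ such that a frame is $\kappa'$-regular whenever its similarity is within $c_0$ of an orthogonal map. Put
$$\gamma=\min\{\beta-1,1\},\qquad b=\frac{\gamma}{6d\beta},\qquad\delta_\star=\tau\log^2N .$$
Since $\tau\le2N^{-c}$, we have $\delta_\star^{1+2b}=o(\tau)$.

A configuration $u=(u_1,\dots,u_n)$ in $B(0,\kappa'+1)$ is *$\delta$-accurate* in a frame if $|u_l-x_l|\le\delta$ for all $l$ outside an *exceptional set* $\mathcal B$ with $|\mathcal B|\le nN^{-d}$.

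### 5.2 The estimator

For a vector field $v$, the first-order change of $g$ is
$$\mathcal Lv(\zeta)=\sum_a\langle\nabla_ag(\zeta),v(z_a)\rangle=2\langle z_3-z_1,v(z_3)-v(z_1)\rangle-2\langle z_2-z_1,v(z_2)-v(z_1)\rangle .$$
Let $\mathfrak s$ be the space of *infinitesimal similarities* $z\mapsto(sI+K)z+w$, with $s\in\mathbb R$ and $K^\top=-K$. Put $r=1/(6\kappa')$, and let $\Pi$ be the orthogonal projection onto $\mathfrak s$ in $L^2(B(0,r))$.

The following lemma recovers $v$, modulo $\mathfrak s$, from the values of $\mathcal Lv$ on ties.

**Lemma 1 (Inversion on ties).** *For each $|z|\le\kappa'+1$ there is an explicit $\mathbb R^d$-valued measure $\nu_z$ with the following properties.*

*(a) It is carried by ties whose points lie in $B(0,6r)\cup\{z\}$ and satisfy $|z_1-z_2|\ge r/4$.*

*(b) The total variation measure $|\nu_z|$ has mass at most $C$. It gives mass at most $Ch^{2d-1}$ to any product of three balls of radius $h\le1$.*

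*(c) For every bounded measurable $v$, $\ \int\mathcal Lv\,d\nu_z=v(z)-\Pi v(z)$.*

*Proof.* See Appendix C.1. ∎

**Local weights.** Given $u$, a bandwidth $h$ and a location $z$, let $P_z(y)$ be the vector of monomials of degree less than $\beta$ in $(y-z)/h$. Define
$$\Sigma_z=\sum_{l:|u_l-z|\le h}P_z(u_l)P_z(u_l)^\top,\qquad W^h_l(z)=P_z(z)^\top\Sigma_z^{-1}P_z(u_l)\,\mathbf 1\{|u_l-z|\le h\}.$$
These weights reproduce polynomials of degree less than $\beta$. We set them to zero if $\lambda_{\min}(\Sigma_z)<cnh^d$, for a small enough $c$. A batch of $M$ observations gives the smoother
$$\bar\eta_h(\zeta)=\frac{n^3}M\sum_tY_t\prod_{a=1}^3W^h_{I_{t,a}}(z_a).$$

**The step Refine$(u,\delta)$.** This step uses two fresh batches and the bandwidths
$$\rho=\delta^{1/(3d\beta)},\qquad h=\max\{h_\star,\delta^{2/(1+\beta)}\}.$$

*Step 1: a rough noise model.* Compute $\bar\eta_\rho$ from the first batch on the grid $\frac\rho{8d}\mathbb Z^{3d}$. Let $\hat\eta(\zeta)$ be its value at the grid point nearest to $\zeta$. Let $\hat G(\zeta)=(\hat G_1,\hat G_2,\hat G_3)$ be its forward-difference gradient there. Clip these so that $|\hat\eta|\le1-1/\kappa'$ and $|\hat G|\le\kappa'$. Put $\hat\lambda=\max\{|\hat G|/|\nabla g|,1/\kappa'\}$.

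*Step 2: locating neighbourhoods.* Using the second batch, of size $M$, compute
$$\hat v(z)=\int\frac{\bar\eta_h}{\hat\lambda}\,d\nu_z .\tag{4}$$

*Step 3: locating items.* For each item $i$, evaluate $\hat\eta$ and $\hat G_a$ at $[u_i;u_j,u_k]_a$, and call the results $\hat\eta^a_{jk}$ and $\hat G^a_{jk}$. Put
$$\psi^a_{jk}=\frac{\hat G^a_{jk}}{1-(\hat\eta^a_{jk})^2},\qquad\hat J_i=\frac1{n^2}\sum_{a,j,k}\psi^a_{jk}(\hat G^a_{jk})^\top .$$
Apply this same score function, on the second batch, to the answers about every item $l$:
$$s_i(l)=\frac nM\sum_t\sum_a\mathbf 1\{I_{t,a}=l\}\,\psi^a_{I_t^{-a}}\big(Y_t-\hat\eta^a_{I_t^{-a}}\big).$$
With a pseudo-inverse if needed, set
$$\tilde u_i=u_i+\hat v(u_i)+\hat J_i^{-1}\Big[s_i(i)-\sum_lW_l^h(u_i)s_i(l)\Big].\tag{5}$$
Return the projections of the $\tilde u_i$ onto $B(0,\kappa'+1)$.

The score $s_i(i)$ alone is badly biased, because $\hat\eta$ is rough. The neighbours of $i$ share this bias, and it cancels in (5).

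> **Algorithm 1.** Let $\delta_0$ be a small constant and $\delta_{s+1}=\max\{\delta_s^{1+b},\delta_\star\}$. Let $T=O(\log\log N)$ be the first index with $\delta_T=\delta_\star$.
>
> 1. Compute $u^0$ from two batches, as in Appendix A.1.
> 2. For $s=0,\dots,T$, let $u^{s+1}=\mathrm{Refine}(u^s,\delta_s)$.
> 3. Output $\hat x=u^{T+1}$ and the matrices $\hat J_i$ of the last call.
>
> Every batch has size $m'=\lfloor m/\log N\rfloor$, except the last, which takes the remaining $(1-o(1))m$ observations.

### 5.3 Proof outline for the distributional theory

The next three lemmas assume (3) and that $n$ is large. They are proved in Appendices C.2–C.4.

**Lemma 2 (Initialization).** *Fix $\delta_0>0$. The constants of the initialization can be chosen so that, with probability at least $1-e^{-n}$, its first batch determines an orthogonal matrix $O$ with the following property. Conditionally on that batch, $\mathbb P\{|u_i^0-Ox_i|>\delta_0\}\le N^{-3d}$ for every $i$.*

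**Lemma 3 (Local weights).** *Let $u$ be $\delta$-accurate in a $\kappa'$-regular frame, with $\delta\ge N^{-1/2}$ and $C(\delta+h_0)\le h\le c$. For $z$ within $h/2$ of $\mathcal X$, the weights reproduce polynomials of degree less than $\beta$, and*
$$\max_l|W^h_l(z)|\le\frac C{nh^d},\qquad\sum_l|W^h_l(z)|\le C .$$
*The field $v(z)=\sum_lW^h_l(z)(x_l-u_l)$ satisfies $|v(z)|\le C\delta$.*

*Moreover, let $p\in\{1,3\}$ and $\|F\|_{C^\beta}\le C$ on $(\mathcal X^+)^p$. If the points of $\zeta=(z_1,\dots,z_p)$ are within $h/2$ of $\mathcal X$, then*
$$\sum_{I\in[n]^p}F(x_I)\prod_aW^h_{I_a}(z_a)=F(\zeta)+\sum_a\langle\nabla_aF(\zeta),v(z_a)\rangle+O(h^\beta+h\delta).\tag{6}$$

**Lemma 4 (One refinement).** *Let $u$ be $\delta$-accurate in a $\kappa'$-regular frame, with $\delta_\star\le\delta\le c$. There is a similarity $S'$, within $C\delta$ of the identity and independent of the two batches, such that the following holds with probability at least $1-N^{-d}$ over the first batch. For all $i\notin\mathcal B$, with expectations over the second batch:*

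*(i) $\|\hat J_i-J_i\|\le C\delta^{2b}$;*

*(ii) $|\mathbb E\tilde u_i-S'x_i|\le C(\delta^{1+2b}+h_\star^\beta)$;*

*(iii) $\tilde u_i-u_i$ is an average of $M$ i.i.d. vectors $H_t$ with $|H_t|\le Cm\tau^2$ and $\mathbb E|H_t|\le C$;*

*(iv) $\mathbb E|\tilde u_i-\mathbb E\tilde u_i-Z_i'|^2\le C(n\delta^{4b}+h_\star^{-d-1})/M$.*

*Here $J_i$ is computed in the frame. The vector $Z_i'$ is (1), computed in the frame from the second batch, with $M/n$ in place of $N$.*

**Proof of Theorem 6.**

*Intermediate rounds.* We show by induction that, with probability $1-o(1)$, each $u^s$ with $s\le T$ is $\delta_s$-accurate in some frame $S_s$, with $|\mathcal B_s|\le(s+1)nN^{-2d}$. Both $S_s$ and $\mathcal B_s$ depend only on the model and the batches already used. For $s=0$, this follows from Lemma 2 and Markov's inequality.

Suppose the claim holds at some $s<T$, and work in that frame. Lemma 4(iii) and Bernstein's inequality (Fact 1 in Appendix B) give $|\tilde u_i-\mathbb E\tilde u_i|\le C\tau\log N$, except with probability $N^{-4d}$. With Lemma 4(ii), this yields
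$$|\tilde u_i-S'x_i|\le C(\delta_s^{1+2b}+\tau\log N)\le\delta_{s+1}$$
when $\delta_0$ is small and $n$ is large. Projection does not increase this error.

Set $S_{s+1}=S'S_s$, and add the items for which the bound fails to $\mathcal B_s$. By Markov's inequality, more than $nN^{-2d}$ items are added with probability at most $N^{-2d}$.

The frames move by at most $C\sum_s\delta_s\le C\delta_0\le c_0$ in total, so they remain $\kappa'$-regular. A union bound over the $O(\log\log N)$ rounds completes the induction. It also shows that any given item lies in $\mathcal B_T$ with probability $o(1)$.

*Last round.* Condition on everything but the last batch, and work on the successful events. Put $S_{T+1}=S'S_T$ and $e_i=S_{T+1}^{-1}\hat x_i-x_i$. Let $Z_i''$ be the last-batch version of (1) in the original frame. Under a change of frame, (1) is multiplied by the linear part of the similarity.

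Apply Lemma 4(ii) and (iv) with $\delta=\delta_\star$ and $M=(1-o(1))m$, noting that $h_\star^{-d-1}/m=h_\star^{2\beta}$. For $i\notin\mathcal B_T$ we obtain
$$\mathbb E|e_i-Z_i''|\le Ch_\star^\beta+o(N^{-1/2}),\qquad\mathbb E|e_i|^2\le C\tau^2 .\tag{7}$$
The projection is accounted for here: it moves $\tilde u_i$ by at most twice its squared error, which has mean $O(\tau^2)$. Also, unconditionally, $\mathbb E|Z_i-Z_i''|^2=o(1/N)$, because the earlier batches contain $o(m)$ observations.

*Alignment.* The map $SS_{T+1}$ is the least-squares similarity from $(x_i+e_i)_i$ to $(x_i)_i$. Its orthogonal part is the polar factor of their cross-covariance. Its scale and translation are explicit functions of their first two moments. Assumption 2 gives $n^{-1}\sum_ix_ix_i^\top\succeq cI$, so all these functions are Lipschitz near $e=0$. Hence $SS_{T+1}$ differs from the identity by
$$O\Big(\Big|\frac1n\sum_ie_i\Big|+\Big\|\frac1n\sum_ie_ix_i^\top\Big\|+\frac1n\sum_i|e_i|^2\Big).$$

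The exceptional items contribute $O(N^{-d})$. The matrix $n^{-1}\sum_iZ_i''(1,x_i^\top)$ is an average of $M$ bounded, centred, independent terms, so it is $O_P(m^{-1/2})$. By (7), the whole expression is therefore $O_P(h_\star^\beta)+o_P(N^{-1/2})$.

This proves the expansion. The statement about $\hat J_i$ follows from Lemma 4(i). ∎

**Proof of Theorem 1.** The second condition in (2) is equivalent to $h_\star^\beta=o(N^{-1/2})$. Combine Theorem 6 with the central limit theorem for the $Z_i$ (Lemma 5 in Appendix B). ∎

### 5.4 Proof of the validity of confidence regions

**Proof of Theorem 2.** By Theorem 6, $S\mathcal C_i$ is an ellipsoid with centre $S\hat x_i$ and matrix $N(J_i+o_P(1))$. Lemma 5 gives $cI\preceq J_i\preceq CI$. The volume statement follows, and Theorem 1 gives the coverage.

Both $\hat\theta_{ijk}$ and $\hat\sigma$ are unchanged when $\hat x_l$ and $\hat J_l$ are replaced by $S\hat x_l$ and $A^{-\top}\hat J_lA^{-1}$. On $\mathcal P_{ijk}(\beta,\kappa)$, the ratio has bounded second derivatives near the truth, and its gradient is bounded away from zero. The delta method and Slutsky's lemma finish the proof. ∎

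The upper bound in Theorem 5 follows from Theorem 6, the same invariance, and $Z_i=O_P(N^{-1/2})$. The lower bounds are proved in Appendix D.

## 6 Discussion

Below $n^{1+2\beta/(d+1)}$ triplets, ignorance of the noise costs nothing to first order when locating an item. Above that point it changes the rate.

Several questions remain. Our inversion formula needs $d\ge2$. At the boundary $m\asymp n^{1+2\beta/(d+1)}$ we determine the rate but not the constant. The initialization searches a set whose size is independent of $n$ but is obtained by compactness, so we make no claim of practical speed. It would be useful to have a practical initializer, and a theory in which $d$ grows with $n$.

## A More details about Algorithm 1

### A.1 The initialization scheme

The scheme has two constant parameters: an accuracy $\epsilon$ and a depth $D$. Let $\mathcal G=\epsilon\mathbb Z^d\cap B(0,\kappa+1)$. Steps 1 and 2 use the first batch, and Step 3 uses the second.

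1. *Partition.* Start from the single cell $[n]$, and split every cell $D$ times. To split a cell $A$, form the matrix
$$\hat P^A_{ij}=\frac1{m'}\sum_tY_t\,\mathbf 1\{I_{t,1}=i,\ I_{t,2}=j,\ I_{t,3}\in A\},\qquad i,j\in A .$$
Apply Fact 2 to obtain sign vectors $a,w$, and split $A$ according to $w$.

2. *Embed the cells.* Consider all $y\in\mathcal G^n$ that are constant on cells, whose mean is within $\epsilon^{1/4}$ of $0$, and whose mean squared norm is within $\epsilon^{1/4}$ of $1$. Choose one maximizing $\frac1{m'}\sum_tY_t\operatorname{sgn}g(y_{I_t})$.

3. *Place each item.* Let $u_i^0$ maximize, over $z\in\mathcal G$,
$$\frac n{m'}\sum_t\mathbf 1\{I_{t,1}=i\}\,Y_t\operatorname{sgn}g(z,y_{I_{t,2}},y_{I_{t,3}}).$$

### A.2 Choices of parameters and running time

The constants are chosen in the order $\kappa',\delta_0,\epsilon,D$, and depend only on $(d,\beta,\kappa)$. The search in Step 2 above has at most $|\mathcal G|^{2^D}=O(1)$ candidates.

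Apart from Fact 2 and the integral (4), the remaining operations are sums and small linear systems. In (4), the integrand is at most $Ch^{-3d}\le CN^{3d/2}$. The measure $\nu_z$ is built, with bounded weights, from uniform distributions on balls, intervals and spherical caps. Polynomially many Monte Carlo draws therefore give error $O(1/m)$, both in $L^2$ and with probability $1-e^{-m}$. This is negligible in every bound, so we analyse the exact integral.

## B Preliminary facts

**Fact 1 (Bernstein).** Let $H_1,\dots,H_M$ be i.i.d. vectors of fixed dimension, with $|H_t|\le B$ and $\mathbb E|H_t|\le C$. Their average has variance at most $CB/M$. With probability at least $1-N^{-4d}$, it is within $C(\sqrt{B\log N/M}+B\log N/M)$ of its mean.

**Fact 2 ([AN06]).** Given a real matrix $P$, one can find in polynomial time sign vectors $a,w$ with $a^\top Pw\ge c\|P\|_{\infty\to1}$. Here $c>0$ is absolute, and $\|P\|_{\infty\to1}$ is the maximum of $a^\top Pw$ over vectors with entries in $[-1,1]$.

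**Fact 3 ([ACBK23, Theorem 3.2], extending [KvL14, AC17]).** Let $\mathcal X\subset\mathbb R^d$ have nonempty interior. Suppose $f:\mathcal X\to\mathbb R^d$ satisfies
$$|z-z'|<|z-z''|\ \Longrightarrow\ |f(z)-f(z')|\le|f(z)-f(z'')|.$$
Then $f$ is the restriction of a similarity, where scale zero is allowed.

**Lemma 5.** *Consider a $\kappa$-regular model, with $n$ large.*

*(i) The function $\eta$ vanishes on ties. At a tie with $\nabla g\ne0$, we have $\nabla\eta=\lambda\nabla g$ for some $\lambda\ge1/\kappa$.*

*(ii) $cI\preceq J_i\preceq CI$.*

*(iii) If $N\to\infty$, the vectors $(NJ_i)^{1/2}Z_i$, for any fixed number of distinct items, converge jointly to independent standard Gaussians.*

*Proof.* (i) At a tie, Assumption 3 gives $\eta\ge0$, and antisymmetry then gives $\eta=0$. Where $\nabla g\ne0$, the ties form a hypersurface, so $\nabla\eta$ is parallel to $\nabla g$. Differentiating $\eta\ge g/\kappa$ in the direction $\nabla g$ bounds $\lambda$.

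(ii) The upper bound is immediate. For the lower bound, fix a unit vector $w$. Choose $z\in\{\pm w/\kappa\}$ with $|\langle z-x_i,w\rangle|\ge1/\kappa$. The triple $(z,x_i,x_i)$ is a tie with $\nabla_2g=2(z-x_i)$, so $|\langle\nabla_2\eta,w\rangle|\ge2/\kappa^2$ there.

By Hölder continuity, half of this bound persists at $(x_j,x_i,x_k)$ whenever $|x_j-z|\le c$ and $|x_k-x_i|\le c$. By Assumption 2, a constant fraction of the pairs $(j,k)$ qualify.

(iii) The normalized summands in (1) are independent, centred and $O(N^{-1/2})$. Two given positions of $I_t$ take given values with probability $n^{-2}$. The joint covariance is therefore $I+O(1/n)$, and Lindeberg's theorem applies. ∎

## C Proofs of auxiliary lemmas

### C.1 Proof of Lemma 1

Call a linear functional of $v$ *observable* if it equals $\int\mathcal Lv\,d\nu$ for a measure $\nu$ satisfying (a) and (b). Mixtures of observable functionals with bounded total weight are observable. We must show that $v(z)-\Pi v(z)$ is observable.

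**Step 1: recovery up to a quadratic field.** Fix a vector of length $4r$. Let $o$ be this vector or its negative, chosen so that $|z-o|\ge4r$. Let $\phi$ be a smooth probability density supported in $B(o,r)$. For $w\in B(0,r)\cup\{z\}$, define
$$\omega_w(y)=\frac1{d-1}\big(\Delta\phi(y)\,I-\nabla^2\phi(y)\big)(y-w).$$

Write $t=y-w$. The $p$-th coordinate of $(d-1)\omega_w$ is $\sum_q(t_p\partial_q-t_q\partial_p)\partial_q\phi$. Each operator $t_p\partial_q-t_q\partial_p$ generates rotations about $w$. Hence $\omega_w$ integrates to zero over every sphere centred at $w$. Integrating by parts twice also gives
$$\int\omega_w(y)(y-w)^\top dy=\frac{2-(d+1)}{d-1}\,I=-I .$$

Let $\sigma_{w,s}$ be the uniform distribution on $\{y':|y'-w|=s\}\cap B(o,2r)$. Let $\mu_w$ be the image of
$$\tfrac12\,\omega_w(y)\,dy\;\sigma_{w,|y-w|}(dy')$$
under $(y,y')\mapsto(w,y',y)$.

For $y\in B(o,r)$, we have $r\le|y-w|\le C$. The set supporting $\sigma_{w,|y-w|}$ contains the cap of radius $r$ around $y$, so its area is at least $c$. A ball of radius $h$ thus has $\sigma_{w,|y-w|}$-mass at most $Ch^{d-1}$. Therefore $\mu_w$ satisfies (a) and (b).

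In $\int\mathcal Lv\,d\mu_w$, the term involving $y'$ averages to a function of $|y-w|$. It therefore vanishes against $\omega_w$. What remains is
$$\int\mathcal Lv\,d\mu_w=\int\omega_w(y)\langle y-w,v(y)-v(w)\rangle\,dy=v(w)-q_v(w),$$
where
$$q_v(w)=-\int\omega_w(y)\langle y-w,v(y)\rangle\,dy .$$
Since $\omega_w$ is affine in $w$, the field $q_v$ belongs to the space $\mathcal Q$ of polynomial fields of degree at most two. So $E(w):=v(w)-q_v(w)$ is observable for every $w\in B(0,r)\cup\{z\}$.

**Step 2: quadratic fields.** Let $\sigma$ be the law of $(w,w+se,w+se')$. Here $w$ is uniform on $B(0,r/2)$, $s$ is uniform on $[r/4,r/2]$, and $e,e'$ are uniform unit vectors, all independent. This measure satisfies (a) and (b).

Suppose $q\in\mathcal Q$ and $\mathcal Lq=0$ in $L^2(\sigma)$. Then
$$\langle e,q(w+se)-q(w)\rangle=s\langle e,Dq(w)e\rangle+\tfrac{s^2}2\langle e,D^2q[e,e]\rangle$$
does not depend on the unit vector $e$. As $s$ ranges over an interval, neither coefficient depends on $e$.

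The first coefficient shows that the symmetric part of $Dq(w)$ is $a(w)I$ for some scalar function $a$. The second is then $\frac12\langle\nabla a,e\rangle$, so $a$ is constant. Consequently $\partial_i\partial_jq_k$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$, and hence zero. Thus $q\in\mathfrak s$.

It follows that $q\mapsto(q-\Pi q)(z)$ factors through the finite-dimensional space $\mathcal L\mathcal Q\subset L^2(\sigma)$. So there are functions $K_z$, uniformly bounded, such that
$$(q-\Pi q)(z)=\int K_z\,\mathcal Lq\,d\sigma\qquad\text{for all }q\in\mathcal Q .$$

**Step 3: combination.** Since $v=E+q_v$,
$$v(z)-\Pi v(z)=E(z)-\Pi E(z)+\int K_z\,\mathcal Lv\,d\sigma-\int K_z\,\mathcal LE\,d\sigma .$$
The first and third terms are observable. The second and fourth are bounded mixtures of the values $E(w)$, $w\in B(0,r)$, and so are observable too. ∎

### C.2 Proof of Lemma 2

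Put $\xi=C\sqrt{n/m'}=o(1)$. Apply Hoeffding's inequality with a union bound over the $8^n$ triples of sign vectors. By multilinearity, with probability at least $1-e^{-n}$, all $a,a',a''\in[-1,1]^n$ satisfy
$$\Big|\frac1{m'}\sum_tY_t\,a_{I_{t,1}}a'_{I_{t,2}}a''_{I_{t,3}}-\frac1{n^3}\sum_{i,j,k}\eta(x_i,x_j,x_k)\,a_ia'_ja''_k\Big|\le\xi .\tag{8}$$
We work on this event.

**Step 1: the cells have small variance.** Call a cell $A$ *active* if $p=|A|/n\ge\epsilon2^{-D}$ and its points have total variance at least $\epsilon$. For such a cell, put
$$f(z,y)=\frac1{|A|}\sum_{k\in A}\eta(z,y,x_k).$$
This function is bounded by one and $C$-Lipschitz. Antisymmetry gives $\sum_{j\in A}f(z,x_j)=0$. The margin condition gives
$$f(z,z)\ge\frac1{\kappa|A|}\sum_{k\in A}|z-x_k|^2\ge\frac\epsilon\kappa .$$

Some ball of radius $c\epsilon$ contains a fraction $c\epsilon^d$ of $A$. For $x_i,x_j$ in that ball, $f(x_i,x_j)\ge\epsilon/(2\kappa)$. The matrix $P^A_{ij}=n^{-3}|A|f(x_i,x_j)$ therefore satisfies $\|P^A\|_{\infty\to1}\ge cp^3\epsilon^{2d+1}$.

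By (8), $\|\hat P^A-P^A\|_{\infty\to1}\le\xi$. For large $n$, Fact 2 thus returns signs with $a^\top P^Aw\ge p^3\epsilon_1$, where $\epsilon_1=c\epsilon^{2d+1}$. So for some $i\in A$, and for $j$ uniform on $A$,
$$|\operatorname{Cov}(w_j,f(x_i,x_j))|\ge\epsilon_1 .$$

Divide space into cubes of side $c\epsilon_1$, and let $Q_j$ be the cube containing $x_j$. By the Lipschitz property, $w_j$ has covariance at least $\epsilon_1/2$ with some function of $Q_j$ bounded by one. By Pinsker's inequality, the mutual information between $w_j$ and $Q_j$ is at least $\epsilon_1^2/8$.

Now let $j$ be uniform on $[n]$, and consider the entropy of $Q_j$ given the cell of $j$. Initially it is at most $C+d\log(1/\epsilon_1)$. It drops by at least $\epsilon\epsilon_1^2/8$ at each level where the active cells contain at least $\epsilon n$ items. Neither bound involves $D$.

For a large enough constant $D$, some level therefore has fewer than $\epsilon n$ items in active cells. Cells smaller than $\epsilon2^{-D}n$ contain at most $\epsilon n$ items in total. The average within-cell variance at that level is thus at most $C\epsilon$, and further splitting cannot increase it.

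**Step 2: the embedding is accurate on average.** Define
$$\Lambda(\zeta,\zeta')=|\eta(\zeta)|-\eta(\zeta)\operatorname{sgn}g(\zeta').$$
For $\zeta\in\mathcal X^3$ and any $\zeta'$,
$$\kappa^{-1}|g(\zeta)|\,\mathbf 1\{g(\zeta)g(\zeta')<0\}\le\Lambda(\zeta,\zeta')\le C|\zeta-\zeta'| .\tag{9}$$
The lower bound is the margin condition. The upper bound is trivial if $|\zeta-\zeta'|\ge1/\kappa$. Otherwise $\Lambda$ is nonzero only if the segment from $\zeta$ to $\zeta'$ contains a tie, where $\eta$ vanishes.

By Step 1, the cell means rounded to $\mathcal G$ form a feasible candidate with mean error $C\sqrt\epsilon$. By (8), the objective is within $8^D\xi$ of its population value at every candidate. So (9) shows that the chosen $y$ satisfies
$$\frac1{n^3}\sum_I|g(x_I)|\,\mathbf 1\{g(x_I)g(y_I)<0\}\le C\sqrt\epsilon .\tag{10}$$

We claim that, for every $\epsilon'>0$, if $\epsilon$ is small and $n$ is large, then
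$$\frac1n\sum_i|y_i-Ox_i|\le\epsilon'\quad\text{for some orthogonal }O .\tag{11}$$

Suppose not, and take counterexamples with $\epsilon\to0$ and $n\to\infty$. Along a subsequence, the convex sets converge to a convex body $\mathcal X$, and the empirical laws of $(x_i,y_i)$ converge weakly to a compactly supported law $\pi$. By Assumption 2, the first marginal of $\pi$ has support $\mathcal X$. Both marginals have mean zero and mean squared norm one.

The integrand in (10) is lower semicontinuous. It therefore has integral zero under $\pi^{\otimes3}$, and vanishes on $(\operatorname{supp}\pi)^3$. Hence every function on $\mathcal X$ whose graph lies in $\operatorname{supp}\pi$ satisfies Fact 3, and is a similarity.

Two such functions cannot differ at just one point, so $\operatorname{supp}\pi$ is the graph of a single similarity. The moment conditions make it an orthogonal map $O$. Then $n^{-1}\sum_i|y_i-Ox_i|\to0$, a contradiction. This proves (11).

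**Step 3: individual items.** Rotate so that $O=I$. By Fact 1, with conditional probability at least $1-N^{-3d}$, the point $u_i^0$ minimizes
$$\Lambda_i(z)=\frac1{n^2}\sum_{j,k}\Lambda\big((x_i,x_j,x_k),(z,y_j,y_k)\big)$$
over $\mathcal G$, up to $o(1)$. By (9) and (11), the grid point nearest to $x_i$ has $\Lambda_i\le C(\epsilon+\epsilon')$.

Because $d\ge2$, any two distinct points $x,z$ are strictly separated by a hyperplane that meets the interior of $B(0,1/\kappa)$. Such a hyperplane is the bisector of two points of that ball. So the continuous function
$$(x,z)\mapsto\max_{y,y'\in B(0,1/\kappa)}\min\{g(x,y,y'),-g(z,y,y')\}$$
is positive for $x\ne z$. It is therefore at least some $c(\delta_0)>0$ when $x,z\in B(0,\kappa+1)$ and $|x-z|\ge\delta_0$.

Now let $|z-x_i|\ge\delta_0$. By Assumption 2, a fraction $c'(\delta_0)$ of the pairs $(j,k)$ satisfy
$$g(x_i,x_j,x_k)\ge c(\delta_0)/2,\qquad g(z,x_j,x_k)\le-c(\delta_0)/2 .$$
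If $\epsilon'$ is small, (11) and Markov's inequality show that at least half of these pairs also satisfy $g(z,y_j,y_k)<0$. By (9), $\Lambda_i(z)\ge c''(\delta_0)$. Taking $\epsilon'$ and then $\epsilon$ small enough excludes every such $z$. ∎

### C.3 Proof of Lemma 3

Since $h\ge\delta\ge N^{-1/2}$ and $d\ge2$,
$$\frac{|\mathcal B|}{nh^d}\le N^{-d/2}\le N^{-1}\le\delta^2 .\tag{12}$$

By convexity, $\mathcal X\cap B(z,h)$ contains a ball of radius $ch$. Fix a unit vector $a$. By equivalence of norms on polynomials, $|a^\top P_z|\ge c$ on a sub-ball of radius $c'h$. By Assumption 2, (12) and $h\ge C(\delta+h_0)$, this sub-ball contains at least $cnh^d$ of the $u_l$. Hence $\Sigma_z\succeq cnh^dI$.

This gives the bound on $\max_l|W_l^h(z)|$. At most $Cnh^d$ weights are nonzero, so their absolute sum is bounded. By (12), $\sum_{l\in\mathcal B}|W^h_l(z)|\le C\delta^2$. It follows that $|v(z)|\le C\delta$.

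Let $F_\zeta$ be the Taylor polynomial of $F$ at $\zeta$ of degree $\lceil\beta\rceil-1$. If $I$ has nonzero weight and avoids $\mathcal B$, then
$$F(x_I)=F_\zeta(x_I)+O(h^\beta)=F_\zeta(u_I)+\langle\nabla F(\zeta),x_I-u_I\rangle+O(h^\beta+h\delta).$$
For the other tuples the same expansion has error $O(1)$, and their total absolute weight is $O(\delta^2)$. The product weights reproduce $F_\zeta$, so summing proves (6). ∎

### C.4 Proof of Lemma 4

Since $\delta\ge h_\star^\beta$ and $h_\star\gg h_0$, both $h$ and $\rho$ satisfy the hypotheses of Lemma 3. Their definitions give
$$\rho^\gamma=\delta^{2b},\qquad h\le\delta^{1/\beta},\qquad h^\beta+h\delta+\delta^{1+\gamma}\le C(\delta^{1+2b}+h_\star^\beta)=:R .$$

**The rough noise model.** Consider a grid triple whose points are within $\rho/2$ of $\mathcal X$. There, $\bar\eta_\rho$ is an average of terms bounded by $C\rho^{-3d}\le C/\delta$, with bounded absolute mean. Since $\log N/m'\le\delta^2$, Fact 1 bounds its fluctuation by $C\sqrt\delta\le C\rho^2$. By (6), its bias is $O(\rho^\beta+\delta)$.

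There are at most $C/\delta$ such grid triples. So with probability at least $1-N^{-d}$, all their errors are $O(\rho^{1+\gamma})$. Taking difference quotients gives
$$|\hat\eta-\eta|+|\hat G-\nabla\eta|\le C\rho^\gamma=C\delta^{2b}\tag{13}$$
on every triple whose points are within $\delta$ of $\mathcal X$. Condition on this event.

A fraction at most $2N^{-d}$ of the pairs $(j,k)$ meet $\mathcal B$, and all summands in $\hat J_i$ are bounded. So (13) implies (i). By Lemma 5(ii), $\|\hat J_i^{-1}\|\le C$.

**The neighbourhood term.** Fix $i\notin\mathcal B$ and put $z=u_i$. Let $v$ be the field of Lemma 3 at bandwidth $h$. On the ties carrying $\nu_z$, we have $|\nabla g|\ge r/2$. There, (6), Lemma 5(i) and (13) give
$$\mathbb E\bar\eta_h=\lambda\,\mathcal Lv+O(R),\qquad\lambda/\hat\lambda=1+O(\delta^{2b}).$$
Since $|\mathcal Lv|\le C\delta$, Lemma 1 yields
$$\mathbb E\hat v(z)=v(z)-\Pi v(z)+O(R).\tag{14}$$

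**The item term.** The three indices of a query are independent and uniform. Hence $\mathbb Es_i(l)=\Phi(x_l)$ for every $l$, where
$$\Phi(y)=\frac1{n^2}\sum_{a,j,k}\psi^a_{jk}\Big(\eta([y;x_j,x_k]_a)-\hat\eta^a_{jk}\Big).$$
This is one function for all $l$, and $\|\Phi\|_{C^\beta}\le C$. By (13), $D\Phi(z)=J_i+O(\delta^{2b})$.

Taylor expansion and (6) give, respectively,
$$\Phi(x_i)=\Phi(z)+D\Phi(z)(x_i-u_i)+O(R),$$
$$\sum_lW^h_l(z)\Phi(x_l)=\Phi(z)+D\Phi(z)v(z)+O(R).$$
The unknown value $\Phi(z)$ cancels in the difference. The last term of (5) therefore has mean $x_i-u_i-v(z)+O(R)$. Adding (14) cancels $v(z)$ as well:
$$\mathbb E\tilde u_i=x_i-\Pi v(u_i)+O(R).$$

Write $\Pi v(y)=(sI+K)y+w$. Its coefficients are $O(\delta)$ and do not depend on $i$ or on the two batches. The map $S'y=e^{-(sI+K)}y-w$ is a similarity, and $x_i-\Pi v(u_i)=S'x_i+O(\delta^2)$. This proves (ii).

**Fluctuations.** The statistic $\hat v(z)$ is the average of $Y_tH(I_t)$, where
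$$H(I)=n^3\int\hat\lambda^{-1}\prod_aW^h_{I_a}(z_a)\,d\nu_z .$$
Lemma 3 and Lemma 1(b) give $\mathbb E|H|\le C$ and
$$|H(I)|\le Ch^{-3d}\,|\nu_z|\Big(\prod_aB(u_{I_a},h)\Big)\le Ch^{-d-1}.$$
Similarly, $\sum_lW_l^h(z)s_i(l)$ averages terms bounded by $Ch^{-d}$, and $s_i(i)$ averages terms bounded by $Cn$. In both cases the terms have bounded absolute mean. Since $n+h_\star^{-d-1}\le m\tau^2$, this proves (iii).

The first two of these three statistics have variance $O(h_\star^{-d-1}/M)$. It remains to compare $\hat J_i^{-1}s_i(i)$ with the centred vector $Z_i'$. Their summands agree unless the query contains $i$. In that case, (13) and (i) bound the difference by $Cn\delta^{2b}$ if the other two items avoid $\mathcal B$, and by $Cn$ otherwise.

The variance of $\hat J_i^{-1}s_i(i)-Z_i'$ is therefore at most $Cn(\delta^{4b}+N^{-d})/M$. As $N^{-d}\le\delta^{4b}$, this proves (iv). ∎

## D Proofs of lower bounds

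### D.1 Proof of Theorem 3

We use local asymptotic normality and the classical Bayes argument for the volume of confidence sets. Reparametrize by $\vartheta=(NJ_i)^{1/2}(y-x_i)$. In these coordinates the oracle ellipsoid is $B_q=B(0,q)$, where $q^2=\chi^2_{d,1-\alpha}$.

Fix $K$ and let $|\vartheta|\le K$. Put $\eta_t=\eta(x_{I_t})$, and let $\eta_t^\vartheta$ be its value after $x_i$ is moved. The likelihood ratio is
$$L_\vartheta=\prod_t(1+\xi_t),\qquad\xi_t=(\eta^\vartheta_t-\eta_t)\,\frac{Y_t-\eta_t}{1-\eta_t^2}.$$
Under $\vartheta=0$, the $\xi_t$ are independent, centred and $O(N^{-1/2})$. They vanish unless the query contains $i$.

Let $U=(NJ_i)^{1/2}Z_i$. A first-order expansion of $\eta$ and Chebyshev's inequality give
$$\sum_t\xi_t=\vartheta^\top U+o_P(1),\qquad\sum_t\xi_t^2=|\vartheta|^2+o_P(1).$$
So $L_\vartheta-\exp(\vartheta^\top U-|\vartheta|^2/2)\to0$ in probability. The convergence also holds in $L^1$, because $\mathbb E_0L_\vartheta^2=(1+O(1/m))^m$ and $U$ has bounded exponential moments.

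Let $\varphi$ be the standard Gaussian density, and let $\varphi_q$ be its value on the boundary of $B_q$. By Fubini's theorem,
$$\int_{B_K}\big[\mathbb P_\vartheta\{\vartheta\in\mathcal C\}-\varphi_q\,\mathbb E_\vartheta\operatorname{vol}(\mathcal C)\big]d\vartheta\le\mathbb E_0\int_{B_K}\Big(L_\vartheta-\varphi_q\int_{B_K}L_s\,ds\Big)_+d\vartheta .$$
By the $L^1$ approximation and Lemma 5(iii), the right side converges to
$$\int_{B_K}\int_{\mathbb R^d}\big(\varphi(w)-\varphi_q\Gamma_K(\vartheta+w)\big)_+\,dw\,d\vartheta,\qquad\Gamma_K(y)=\int_{B_K}\varphi(y-s)\,ds .$$

Divide by $\operatorname{vol}(B_K)$ and let $K\to\infty$. By dominated convergence, the limit is
$$\int(\varphi-\varphi_q)_+=1-\alpha-\varphi_q\operatorname{vol}(B_q).$$
The coverage assumption now gives $\liminf\sup_\vartheta\mathbb E_\vartheta\operatorname{vol}(\mathcal C)\ge\operatorname{vol}(B_q)$. ∎

### D.2 Proof of Theorem 4 and the lower bound in Theorem 5

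We move a whole neighbourhood of $x_i$, carry the noise along with it, and then repair the response function near the ties.

**The alternative.** Put
$$h=\bar h,\qquad\delta=c_1(mh^{d+1})^{-1/2},\qquad w=\frac{x_i-x_j}{|x_i-x_j|},$$
with $c_1\le1$ small. Since $h\ge h_\star$, we have $\delta\le h^\beta=o(h)$.

Let $\phi$ be a smooth function supported in $B(0,1)$ and equal to one on $B(0,1/2)$. The map
$$\Theta(z)=z-\delta\,\phi\big((z-x_i)/h\big)\,w$$
is a diffeomorphism with bi-Lipschitz constant $1+o(1)$. It is the identity outside $B(x_i,h)\subset\mathcal X$. Set $x_l'=\Theta^{-1}(x_l)$. Then $x_i'=x_i+\delta w$, while $x_j$ and $x_k$ stay fixed. So $\theta_{ijk}$ changes by at least $c\delta$.

Let $\Theta$ act on each point of a triple. Let $\chi$ be a smooth even cutoff, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Define
$$\eta'=(\lambda\circ\Theta)\,\big[g+(1-\chi(g/h))\,(g\circ\Theta-g)\big].$$

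**The alternative is regular.** The $p$-th derivatives of $g\circ\Theta-g$ are $O(\delta h^{-p})$, and those of $\chi(g/h)$ are $O(h^{-p})$. The correction inside the brackets thus has $C^\beta$ norm $O(\delta h^{-\beta})=O(1)$. The $C^\beta$ norm of $\lambda\circ\Theta$ is bounded too. Hence $\|\eta'\|_{C^\beta}\le C$.

The correction vanishes where $|g|\le h$ and is $o(h)$ elsewhere. So the bracket equals $g(1+o(1))$. Since $\lambda\ge1/\kappa$, the margin condition holds with constant $2\kappa$.

Antisymmetry is preserved, because $\lambda$ is symmetric in its last two arguments and $\chi$ is even. Also $\eta'=\eta\circ\Theta+O(\delta)$, so $\eta'$ stays away from $\pm1$. The bi-Lipschitz map preserves Assumption 2 up to constants.

After a renormalization of size $o(1)$, the model $(x',\eta')$ therefore belongs to $\mathcal P_{ijk}(\beta,\kappa_1)$ for some constant $\kappa_1$.

**The two laws are close.** We have $\eta'(x'_I)=\eta(x_I)$ unless both of the following hold:

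- some point of $x_I$ lies in $B(x_i,h)$;
- $|g(x_I)|\le3h$.

When both hold, the difference is $O(\delta)$.

Every cube of side $h$ contains at most $Cnh^d$ items. So the fraction of such triples is at most $C$ times the volume of the same set with $h$ replaced by $Ch$. Because $d\ge2$, a shell $\{y:\,||y-z|^2-s|\le Ch\}$ with $s\le C$ has volume $O(h)$. Integrating over a point in position 2 or 3, other than the one confined to the ball, shows that the fraction is $O(h^{d+1})$.

The Kullback–Leibler divergence between the two samples is therefore at most
$$Cmh^{d+1}\delta^2=Cc_1^2 .$$

**The parametric term.** As a second alternative, move $x_i$ alone by $c_1N^{-1/2}w$ and keep $\eta$. Each count in Assumption 2 changes by at most one, so after renormalization this model also lies in $\mathcal P_{ijk}(\beta,\kappa_1)$. The divergence is at most $Cm\cdot n^{-1}\cdot c_1^2/N=Cc_1^2$.

**Conclusion.** Choose $c_1$ so that both total variation distances are at most $(1-2\alpha)/2$. For either alternative, a valid interval contains both the original and the alternative value of $\theta_{ijk}$ with probability at least $(1-2\alpha)/2$ under $(x,\eta)$. This proves Theorem 4.

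Under (3), we have $\bar h=h_\star$ for large $n$, so one of the two alternatives changes $\theta_{ijk}$ by at least $c\tau$. A base model as in Theorem 4 exists for large $\kappa$: take a typical uniform sample from a ball, with $\eta=\tanh(g/2)$. Le Cam's two-point bound, with total variation at most $1/2$, gives the lower bound in Theorem 5. ∎
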